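# NETWORK FLOWS THAT SOLVE FEASIBLE $P_0\cap Q_0$ LINEAR COMPLEMENTARITY PROBLEMS EXPONENTIALLY FAST OVER CONNECTED UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

In this paper, we study a linear complementarity problem whose data $(q,M)$ are sums of private data held by the agents of a fixed, connected and undirected network. We design a distributed flow that has no gain to tune. Suppose that $M\in P_0\cap Q_0$, a class that contains all positive semidefinite matrices, $P$-matrices and row sufficient matrices. Then, from every admissible initial state, the agents converge exponentially to a common solution if the problem is feasible, and to a common certificate of infeasibility otherwise. The exponent depends only on the local matrices and the graph, while the prefactor also depends on the local vectors and the initial state. For every $M\notin P_0\cap Q_0$, the flow fails for some $q$ and some initial state. We also give a discrete-time version with an explicit step size, which converges linearly under the same assumptions.

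*Keywords:* distributed algorithm, linear complementarity problem, $P_0$-matrix, $Q_0$-matrix, exponential convergence, Łojasiewicz inequality

*Classification:* 90C33, 68W15

## 1. INTRODUCTION

Continuous-time flows over networks are by now a standard tool for linear equations, convex optimization and Nash equilibrium seeking [18, 19, 21]. Their appeal is that each agent works with its own part of the data and exchanges only a few vectors with its neighbors.

Liang and Zeng [13] brought *linear complementarity problems* (LCPs) into this setting. Their main result [13, Theorem 3.4] states that a projected primal–dual flow converges asymptotically over a connected undirected graph. It requires the sum $M$ of the local matrices to be positive definite, and a consensus gain to exceed a threshold determined by the data of the whole network. An exponential rate is also asserted in [13, Remark 3.5 and Theorem 3.6], but no rate is derived there.

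Later decentralized methods for variational inequalities and inclusions assume monotonicity or a Minty condition [4, 11, 17]. Both can fail for a $P$-matrix, although the LCP then has exactly one solution. Among centralized first-order methods, linear convergence is known for solvable monotone problems [20] and for $P$-matrices [2]. The recent analysis in [22] relies on bounded level sets. Gradient flows of merit functions were studied in [14]. Least-squares merit functions with sign constraints, whose stationary points solve feasible problems under conditions such as row sufficiency, go back to [9, 10, 16]. Pivoting reaches further: Lemke's method processes the whole class $P_0\cap Q_0$ [1], but it operates on the assembled matrix.

In this paper, we reach the class $P_0\cap Q_0$ by a distributed flow. With the network model and data decomposition of [13], we obtain the following.

- Positive definiteness is weakened to $M\in P_0\cap Q_0$. Solution sets may be unbounded and nonconvex, and no strict feasibility or strict complementarity is needed.
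- The flow uses no global information. For $M\in P_0\cap Q_0$ and every $q$, it converges exponentially to a solution or to a certificate of infeasibility (Theorem 3.7).
- The class $P_0\cap Q_0$ is exactly the set of matrices for which this flow always succeeds (Theorem 3.8).

We know of no earlier flow with exponential convergence on this whole class, even for a single agent.

Section 2 collects the tools and states the problem. Section 3 contains the algorithms and their analysis, Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

This section fixes the notation, recalls the known results that we use, and describes the problem.

### 2.1. Notations and preliminaries

Norms are Euclidean and vector inequalities are componentwise. We write $e_k$ for the $k$th unit vector, $\mathbf 1$ for the vector of ones, and $col\{\cdot\}$ for stacking. For an index set $\alpha$ with complement $\bar\alpha$, the vector $v^\alpha$ agrees with $v$ on $\alpha$ and is zero on $\bar\alpha$. The normal cone to a closed convex set $\Theta$ at $u$ is $\mathcal N_\Theta(u)$.

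The network is a graph $\mathcal G$ on $\{1,\dots,N\}$ with adjacency matrix $[a_{ij}]$, maximum degree $d_{\max}$ and Laplacian $L$. If $\mathcal G$ is connected and undirected, then $L$ is symmetric positive semidefinite, its kernel is spanned by $\mathbf 1$, and $\|L\|\le 2d_{\max}$.

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for $z$ with

$$z\ge 0,\qquad q+Mz\ge 0,\qquad z^T(q+Mz)=0.$$

Its solution set is SOL$(q,M)$. The problem is *feasible* if the two inequalities can be satisfied, that is, if $q$ lies in the polyhedral cone

$$\mathcal K=\{w-Mz \mid w,z\ge0\},\qquad\text{whose dual cone is}\qquad \mathcal K^*=\{p\ge 0\mid M^Tp\le0\}.$$

By Farkas' lemma, the problem is infeasible if and only if some $p\in\mathcal K^*$ has $p^Tq<0$. We call such a $p$ a *certificate*. Moreover, $q\in\operatorname{int}\mathcal K$ if and only if $p^Tq>0$ for all nonzero $p\in\mathcal K^*$.

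A matrix is in $P$ (respectively $P_0$) if all its principal minors are positive (respectively nonnegative). It is in $Q_0$ if LCP$(q,M)$ has a solution whenever it is feasible. The following facts are in [7, Sections 3.3, 3.4 and 7.3].

**Lemma 2.1.**

1. If $M\in P_0$ and $v\ne0$, then $v_k\neq0$ and $v_k(Mv)_k\ge0$ for some $k$.
2. If $M\in P_0$ and $D$ is a positive diagonal matrix, then $M+D\in P$.
3. If $M\in P$, then LCP$(q,M)$ has a unique solution for each $q$, and this solution is continuous in $q$.

The next lemma is a case of the theorem on Lipschitz perturbations of maximal monotone maps [6, Chapter III].

**Lemma 2.2.** Let $\Theta$ be closed and convex and let $F$ be globally Lipschitz. For each initial point in $\Theta$, the inclusion $\dot u\in-F(u)-\mathcal N_\Theta(u)$ has a unique locally absolutely continuous solution $u:[0,\infty)\to\Theta$.

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. We need the following standard facts [5, 8].

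**Lemma 2.3.** Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. If $X_t$, $0<t<\delta$, is a semialgebraic family of nonempty sets, then it has a semialgebraic selection $u(t)\in X_t$. For small $t>0$, such a selection is a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{j/\nu}$, with integers $j_0$ and $\nu\ge2$.

### 2.2. Problem formulation

As in [13], the data are decomposed as

$$M=M_1+\dots+M_N,\qquad q=q_1+\dots+q_N,$$

and only agent $i$ knows $M_i$ and $q_i$. The agents must agree on a point of SOL$(q,M)$, or on a certificate if the problem is infeasible. Their states and messages should have size $O(n)$, which rules out averaging the matrices entry by entry.

We use two assumptions.

**Assumption 1.** $M\in P_0\cap Q_0$.

**Assumption 2.** The graph $\mathcal G$ is fixed, undirected and connected.

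Nothing is assumed about the individual $M_i$. Assumption 1 holds for every *row sufficient* matrix, that is, whenever $v_k(M^Tv)_k\le0$ for all $k$ forces all these products to vanish. In particular, it holds for all positive semidefinite matrices and all $P$-matrices [7, Section 3.5].

## 3. MAIN RESULTS

We first describe the flow, then analyze its trajectories, and finally discretize it.

### 3.1. Distributed algorithm

Complementarity is measured by the function

$$\psi(a,b)=\frac12\Big(\frac{ab}{a+b}\Big)^2\ \text{ if } a,b>0,\qquad \psi(a,b)=0\ \text{ otherwise}.$$

It is semialgebraic and continuously differentiable. Its partial derivatives are

$$\psi_1(a,b)=\frac{ab^3}{(a+b)^3},\qquad \psi_2(a,b)=\frac{a^3b}{(a+b)^3}$$

for $a,b>0$, and they vanish elsewhere. On vectors they act componentwise. For $a,b\ge0$ with $a+b>0$,

$$a\psi_1=\frac{2b}{a+b}\,\psi,\qquad b\psi_2=\frac{2a}{a+b}\,\psi,\qquad \min\{a,b\}\le\sqrt{8\psi}. \tag{1}$$

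With $\phi=ab/(a+b)$, the Hessian of $\psi$ on the open quadrant is $\nabla\phi\nabla\phi^T+\phi\nabla^2\phi$. The first term is positive semidefinite with norm at most $1$. The second is negative semidefinite with norm $2ab(a^2+b^2)/(a+b)^4\le1/4$. Hence $\nabla\psi$ is $1$-Lipschitz on $\mathbb R^2$.

Agent $i$ keeps $x_i,y_i\in\mathbb R^n_+$ and $z_i,\lambda_i,\mu_i\in\mathbb R^n$. It forms the residuals

$$r_i=M_iz_i+q_i-y_i+\sum_{j}a_{ij}(\lambda_i-\lambda_j),\qquad s_i=x_i-z_i+\sum_{j}a_{ij}(\mu_i-\mu_j),$$

and runs

$$\begin{cases}
\dot x_i\in -s_i-\psi_1(x_i,y_i)-\mathcal N_{\mathbb R^n_+}(x_i),\\[2pt]
\dot y_i\in r_i-\psi_2(x_i,y_i)-\sum_{j}a_{ij}(y_i-y_j)-\mathcal N_{\mathbb R^n_+}(y_i),\\[2pt]
\dot z_i= s_i-M_i^Tr_i-\sum_{j}a_{ij}(z_i-z_j),\\[2pt]
\dot\lambda_i=-r_i,\qquad \dot\mu_i=-s_i.
\end{cases} \tag{2}$$

Every initial state with $x_i(0),y_i(0)\ge0$ is admissible. The agent sends $y_i,z_i,\lambda_i,\mu_i$ to its neighbors. Its candidate solution is $z_i$, and its candidate certificate is $-r_i$.

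The combination of a consensus term with a tracked least-squares residual was used for linear equations in [19]. Nonnegative slack variables with a complementarity penalty appear in [9, 10, 16].

To obtain a compact form, stack the local vectors into bold ones and put $\boldsymbol S=(L\otimes I_n)^{1/2}$. Define

$$u=col\{\boldsymbol x,\boldsymbol y,\boldsymbol z,\boldsymbol\xi,\boldsymbol\zeta\}\in\Theta=\mathbb R_+^{2nN}\times\mathbb R^{3nN},$$

$$Au+\boldsymbol b=col\big\{\operatorname{diag}\{M_1,\dots,M_N\}\boldsymbol z+\boldsymbol q-\boldsymbol y+\boldsymbol S\boldsymbol\xi,\ \ \boldsymbol x-\boldsymbol z+\boldsymbol S\boldsymbol\zeta,\ \ \boldsymbol S\boldsymbol z,\ \ \boldsymbol S\boldsymbol y\big\},$$

where $\boldsymbol b=col\{\boldsymbol q,0,0,0\}$. The matrix $A$ depends only on $M_1,\dots,M_N$ and $L$. Along (2) we set $\boldsymbol\xi=\boldsymbol S\boldsymbol\lambda$ and $\boldsymbol\zeta=\boldsymbol S\boldsymbol\mu$. The first two blocks of $Au+\boldsymbol b$ are then $\boldsymbol r$ and $\boldsymbol s$, and we use these names for every $u\in\Theta$. Let

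$$\Phi(u)=\tfrac12\|Au+\boldsymbol b\|^2+\Psi(u),\qquad \Psi(u)=\sum_{i=1}^N\sum_{k=1}^n\psi(x_{ik},y_{ik}).$$

Differentiation shows that (2) implies

$$\dot u\in-\nabla\Phi(u)-\mathcal N_\Theta(u). \tag{3}$$

Assumption 1 will enter the analysis only through a sign property of $M$, stated in Lemma 3.2. We prepare it with a lemma of the kind used to study ray termination in Lemke's method (cf. [1]), for which we claim no novelty.

**Lemma 3.1.** Let Assumption 1 hold. Suppose that $d\neq0$ and $\alpha\subseteq\{1,\dots,n\}$ satisfy

$$d\ge0,\qquad Md\ge0,\qquad d^{\bar\alpha}=0,\qquad (Md)^\alpha=0.$$

Then some nonzero $p\in\mathcal K^*$ satisfies $p^{\bar\alpha}=0$ and $(M^Tp)^\alpha=0$.

*Proof.* Fix $d$, and suppose that $\alpha$ is a minimal set for which the hypotheses hold and the conclusion fails. Then $p^T(\mathbf 1^{\bar\alpha}-M\mathbf 1^\alpha)>0$ for all nonzero $p\in\mathcal K^*$, so $\mathbf 1^{\bar\alpha}-M\mathbf 1^\alpha\in\operatorname{int}\mathcal K$. Hence, for a small $\varepsilon>0$ and $w^0=\mathbf 1^{\bar\alpha}-\varepsilon\mathbf 1^\alpha$, the vector $q'=w^0-M\mathbf 1^\alpha$ lies in $\mathcal K$. Since $M\in Q_0$, there is $z\in\mathrm{SOL}(q',M)$. With $w=q'+Mz$, we have

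$$M(z-\mathbf 1^\alpha)=w-w^0.$$

Let $j\in\alpha$ have $d_j=0$. By minimality, the conclusion holds for $\alpha\setminus\{j\}$ with some $p$. As it fails for $\alpha$, we must have $(M^Tp)_j<0$. Then

$$0<p^T(w-w^0)=(M^Tp)^T(z-\mathbf 1^\alpha)\le (M^Tp)_j\,(z_j-1),$$

so $z_j<1$.

Consequently, for large $t$, the vector $v=z-\mathbf 1^\alpha-td$ is negative on the nonempty set $\alpha$. For $k\in\alpha$ we have $(Mv)_k=w_k+\varepsilon>0$. If $k\notin\alpha$ and $v_k\ne0$, then $v_k=z_k>0$, so $w_k=0$ and $(Mv)_k=-1-t(Md)_k<0$. Thus $v_k(Mv)_k<0$ whenever $v_k\neq0$, which contradicts Lemma 2.1. □

**Lemma 3.2.** Under Assumption 1, there is no $\rho\in\mathbb R^n$ with

$$\{k\mid\rho_k>0\}=\{k\mid (M^T\rho)_k<0\}\neq\emptyset. \tag{4}$$

*Proof.* We begin with a bound on solutions. For any $q'$, the set SOL$(q',M)$ is the union over $\alpha$ of the polyhedra

$$Z_\alpha=\{z\ge0\mid q'+Mz\ge0,\ z^{\bar\alpha}=0,\ (q'+Mz)^\alpha=0\}.$$

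A vertex of $Z_\alpha$ solves one of finitely many nonsingular systems formed from rows of $I$ and $M$. Its norm is therefore at most $\kappa\|q'\|$, where $\kappa>0$ depends only on $M$.

Let $q'\in\operatorname{int}\mathcal K$ and $z\in Z_\alpha$. If $Z_\alpha$ had a nonzero recession direction, Lemma 3.1 would give a nonzero $p\in\mathcal K^*$ with

$$p^Tq'=p^T(q'+Mz)-(M^Tp)^Tz=0,$$

which is impossible. So $Z_\alpha$ is a polytope, and $\|z\|\le\kappa\|q'\|$.

Now let $0<\varepsilon\le1/(2\kappa)$ and $q'\in\operatorname{int}\mathcal K$. The solution $z$ of LCP$(q',M+\varepsilon I)$ also solves LCP$(q'+\varepsilon z,M)$, and $q'+\varepsilon z\in\operatorname{int}\mathcal K$. Thus $\|z\|\le\kappa\|q'\|+\|z\|/2$. By the continuity in Lemma 2.1, this bound extends to all of $\mathcal K$:

$$\|z\|\le2\kappa\|q'\|\qquad\text{if } q'\in\mathcal K \text{ and } z\in \mathrm{SOL}(q',M+\varepsilon I). \tag{5}$$

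Suppose that $\rho$ satisfies (4). Call the common set $\alpha$, and put $\beta=\bar\alpha$. Each of the vectors $g\in\{e_k,-Me_k\mid k\in\alpha\}$ has $\rho^Tg>0$. Let $\eta$ be the least of the ratios $\rho^Tg/\|g\|$, and fix $0<\varepsilon<\eta/(2\kappa\|\rho\|)$. Since $\eta\le\|\rho\|$, the bound (5) applies.

Let $\Sigma$ be diagonal with entries $-1$ on $\alpha$ and $1$ on $\beta$. Let $D_\delta$ be diagonal with entries $\delta$ on $\alpha$ and $\varepsilon$ on $\beta$. For $\delta>0$, the matrix $\Sigma(M+D_\delta)\Sigma$ has the same principal minors as $M+D_\delta$, so it is in $P$. Hence LCP$(-\mathbf 1^\alpha,\Sigma(M+D_\delta)\Sigma)$ has a solution $z_\delta$. Normalize $(z_\delta,1)$ and take a limit point as $\delta\downarrow0$. This gives $(z,t)\ge0$ of norm one with

$$w=-t\mathbf 1^\alpha+\Sigma(M+D_0)\Sigma z\ge0,\qquad z^Tw=0.$$

Multiplying by $\Sigma$ and rearranging, we get

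$$w^\beta=q'+(M+\varepsilon I)z^\beta,\qquad\text{where}\quad q'=t\mathbf 1^\alpha+w^\alpha-Mz^\alpha\in\mathcal K .$$

So $z^\beta\in\mathrm{SOL}(q',M+\varepsilon I)$, and $\|z^\beta\|\le2\kappa\|q'\|$ by (5). The vector $q'$ is a nonnegative combination of the vectors $g$. On $\beta$ we have $\rho_k\le0\le(M^T\rho)_k$. Therefore

$$\eta\|q'\|\le\rho^Tq'=\rho^Tw^\beta-(M^T\rho)^Tz^\beta-\varepsilon\rho^Tz^\beta\le2\varepsilon\kappa\|\rho\|\,\|q'\|.$$

By the choice of $\varepsilon$, we get $q'=0$, and so $z^\beta=0$. Since every $\rho^Tg$ is positive, $\rho^Tq'=0$ also forces $t=0$ and $z^\alpha=0$. This contradicts $\|(z,t)\|=1$. □

### 3.2. Convergence analysis

We call the $m=2nN$ coordinates of $\boldsymbol x$ and $\boldsymbol y$ *constrained*, and the other coordinates of $u$ *free*. For $u\in\Theta$, let $G(u)$ be the element of least norm in $\nabla\Phi(u)+\mathcal N_\Theta(u)$. Explicitly,

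$$G_l(u)=\begin{cases}\min\{\partial_l\Phi(u),0\},&\text{if $l$ is constrained and } u_l=0,\\ \partial_l\Phi(u),&\text{otherwise.}\end{cases}$$

A point is *stationary* if $G(u)=0$. This means that $\partial_l\Phi=0$ for free $l$, while $\partial_l\Phi\ge0$ and $u_l\partial_l\Phi=0$ for constrained $l$. Since $\mathcal N_\Theta$ has a closed graph, a limit of points along which $G\to0$ is stationary.

We start with well-posedness.

**Theorem 3.3.** Under Assumption 2, algorithm (2) has a unique trajectory on $[0,\infty)$ from each admissible initial state. Moreover, $u(t)\in\Theta$ for all $t$, and for almost all $t$,

$$\dot u=-G(u),\qquad \frac{d}{dt}\Phi(u)=-\|G(u)\|^2. \tag{6}$$

*Proof.* Apart from the normal cones, the right-hand side of (2) is globally Lipschitz, so Lemma 2.2 applies. Take $t>0$ at which $\dot u$ exists and (3) holds. If $l$ is free or $u_l(t)>0$, then $\dot u_l=-\partial_l\Phi=-G_l$. Otherwise $u_l$ has a minimum at $t$, so $\dot u_l=0$. Then (3) gives $\partial_l\Phi\ge0$, and hence $G_l=0$. Both identities follow. □

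The next theorem describes the stationary points.

**Theorem 3.4.** Under Assumptions 1–2, let $u\in\Theta$ be stationary. Then $\Psi(u)=0$, and $r_1=\dots=r_N=\rho$ for some $\rho$.

1. If LCP$(q,M)$ is feasible, then $\boldsymbol r=\boldsymbol s=0$ and $z_1=\dots=z_N\in\mathrm{SOL}(q,M)$.
2. If it is infeasible, then $-\rho$ is a certificate.

*Proof.* Stationarity in $\boldsymbol\xi$ and $\boldsymbol\zeta$ gives $\boldsymbol S\boldsymbol r=\boldsymbol S\boldsymbol s=0$. Hence $r_i=\rho$ and $s_i=\sigma$ do not depend on $i$. Summing the equations $\nabla_{z_i}\Phi=0$ over $i$ gives $M^T\rho=N\sigma$.

Fix $k$ and put $v=col\{y_{1k},\dots,y_{Nk}\}$. Then

$$\frac{\partial\Phi}{\partial x_{ik}}=\sigma_k+\psi_1(x_{ik},y_{ik}),\qquad \frac{\partial\Phi}{\partial y_{ik}}=-\rho_k+\psi_2(x_{ik},y_{ik})+(Lv)_i. \tag{7}$$

Suppose that $x_{ik}y_{ik}>0$ for some $i$. The first derivative in (7) vanishes for this $i$, so $\sigma_k<0$. Multiplying the second by $y_{ik}$ and summing over all agents gives

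$$\rho_k\mathbf 1^Tv=\sum_i y_{ik}\psi_2(x_{ik},y_{ik})+v^TLv>0,$$

so $\rho_k>0$.

Suppose instead that $x_{ik}y_{ik}=0$ for all $i$. The terms $\psi_1,\psi_2$ in (7) then vanish. The first derivative gives $\sigma_k\ge0$, and the sum of the second over $i$ gives $\rho_k\le0$.

Thus the two sets in (4) coincide, and they consist of the indices of the first kind. By Lemma 3.2 they are empty. Hence $\Psi(u)=0$, $\nabla\Psi(u)=0$ and $-\rho\in\mathcal K^*$. Furthermore,

$$0=u^T\nabla\Phi(u)=(Au)^T(Au+\boldsymbol b)=2\Phi(u)-q^T\rho. \tag{8}$$

If $\Phi(u)>0$, then $-\rho$ is a certificate by (8), and the problem is infeasible.

If $\Phi(u)=0$, then $\boldsymbol r=\boldsymbol s=0$, all $z_i$ equal some $z^*$, and all $y_i$ equal some $y^*$. Summing the residuals gives $q+Mz^*=Ny^*\ge0$ and $z^*=\frac1N\sum_ix_i\ge0$. Since $x_i^Ty^*=0$ for every $i$, we obtain $z^*\in\mathrm{SOL}(q,M)$, and the problem is feasible. These two cases prove both statements. □

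The sublevel sets of $\Phi$ need not be bounded, even in the variables $\boldsymbol x,\boldsymbol y,\boldsymbol z$. So (6) alone does not prevent a trajectory from escaping to infinity. We exclude this by a Łojasiewicz inequality that holds on entire level sets. Following a curve of nearly minimal slope is Kurdyka's method for bounded sets [12]. The additional observation here is that the divergent part of the curve contributes with a favorable sign.

**Lemma 3.5.** Let Assumption 2 hold, with arbitrary data $M_i,q_i$. For each $c\ge0$ there are $\delta,c_0>0$ and $\theta\in(0,1)$ such that

$$\|G(u)\|\ge c_0(\Phi(u)-c)^\theta\qquad\text{for all } u\in\Theta \text{ with } c<\Phi(u)<c+\delta .$$

*Proof.* By Lemma 2.3, the sets $\{u\in\Theta\mid\Phi(u)=c+t\}$ are either empty for all small $t>0$ or nonempty for all small $t>0$. Only the second case needs proof. Let $\chi(t)$ be the infimum of $\|G\|$ over this set. Choose a semialgebraic curve $u(t)\in\Theta$ with

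$$\Phi(u(t))=c+t,\qquad \|G(u(t))\|\le\chi(t)+t .$$

Split its Puiseux series as $u(t)=v(t)+w(t)$, where $v$ collects the finitely many negative powers of $t$. Put $\theta=1-1/\nu$. For small $t$, the part $w$ is bounded and $\|w'(t)\|\le Ct^{-\theta}$ for some $C>0$.

Since $\|Au(t)+\boldsymbol b\|^2\le2(c+t)$, the function $Av(t)$ is bounded as $t\downarrow0$. It contains only negative powers, so $Av\equiv0$.

Let $l$ be constrained. As $u_l\ge0$, either $v_l\equiv0$ or the leading coefficient of $v_l$ is positive. In both cases $v_l'(t)\le0$ for small $t$. The vector $\nabla\Psi$ is nonnegative and vanishes in the free coordinates. Hence

$$\nabla\Phi(u)^Tv'=(Au+\boldsymbol b)^TAv'+\nabla\Psi(u)^Tv'\le0 .$$

For small $t$, each constrained $u_l$ is either positive or identically zero. In the first case $\partial_l\Phi=G_l$, and in the second $w_l'=0$. Thus $\nabla\Phi(u)^Tw'=G(u)^Tw'$. Differentiating $\Phi(u(t))=c+t$ now gives

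$$1=\nabla\Phi(u)^T(v'+w')\le(\chi(t)+t)\,Ct^{-\theta}.$$

Therefore $\chi(t)\ge t^\theta/C-t\ge t^\theta/(2C)$ for small $t$. □

Near the stationary points of Theorem 3.4, the exponent improves to $1/2$.

**Lemma 3.6.** Under Assumption 2, there is $\omega>0$, depending only on $M_1,\dots,M_N$ and $L$, with the following property. If $u^*$ is stationary and $\Psi(u^*)=0$, then

$$\|G(u)\|^2\ge2\omega\,\big(\Phi(u)-\Phi(u^*)\big)\qquad\text{for all } u\in\Theta \text{ sufficiently near } u^*.$$

*Proof.* There are finitely many sets $J$ of constrained coordinates. By linear algebra, some $H>0$ depending only on $A$ satisfies

$$\operatorname{dist}\big(v,\{\hat v\mid A\hat v=0,\ \hat v^J=0\}\big)\le H\big(\|Av\|+\|v^J\|\big)\qquad\text{for all } v \text{ and } J. \tag{9}$$

Put $R=\max\{3,H(1+\sqrt m)\}$ and $\omega=1/(18R^{2m+2})$.

Since $\nabla\Psi(u^*)=0$, the vector $g=A^T(Au^*+\boldsymbol b)$ equals $\nabla\Phi(u^*)$. So $g\ge0$, $g$ vanishes in the free coordinates, and $g^Tu^*=0$. For $u\in\Theta$,

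$$E:=\Phi(u)-\Phi(u^*)=\tfrac12\|A(u-u^*)\|^2+g^Tu+\Psi(u), \tag{10}$$

and all three terms are nonnegative. We may assume $E>0$. Put $\varepsilon=3\sqrt E$.

One of the $m+1$ disjoint intervals $(R^j\varepsilon,R^{j+1}\varepsilon]$, $0\le j\le m$, contains no constrained coordinate of $u$. Write it as $(\tau,R\tau]$, so that $\varepsilon\le\tau\le R^m\varepsilon$. Let $J$ be the set of constrained $l$ with $u_l\le\tau$.

As $u\to u^*$, we have $R^m\varepsilon\to0$. Hence $(u^*)^J=0$ for $u$ near $u^*$. For such $u$, every $l$ with $g_l>0$ also belongs to $J$, because $u_l\le E/g_l\le\varepsilon$.

We have $\|A(u-u^*)\|\le\tau$ and $\|u^J\|\le\sqrt m\,\tau$. Applying (9) to $u-u^*$ gives a point $\hat u$ with

$$A\hat u=Au^*,\qquad \hat u^J=0,\qquad \|u-\hat u\|\le R\tau .$$

For constrained $l\notin J$ we have $u_l>R\tau$, so $0<\hat u_l<2u_l$. Thus $\hat u\in\Theta$ and $g^T\hat u=0$.

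For such an $l$, let $l'$ be the coordinate paired with it in $\Psi$. By (1), $\min\{u_l,u_{l'}\}\le\sqrt{8E}\le\tau$, so $l'\in J$. Using (1) again,

$$\hat u_l\,\partial_l\Psi(u)\le\frac{4u_{l'}}{u_l+u_{l'}}\,\psi(u_l,u_{l'})\le\frac{4}{R+1}\,\psi(u_l,u_{l'})\le\psi(u_l,u_{l'}).$$

Each pair contains at most one such $l$, so $\nabla\Psi(u)^T\hat u\le\Psi(u)$. Also $\nabla\Psi(u)^Tu=2\Psi(u)$ by (1). Together with (10), this yields

$$\nabla\Phi(u)^T(u-\hat u)\ge\|A(u-u^*)\|^2+g^Tu+\Psi(u)\ge E .$$

Finally, $G(u)-\nabla\Phi(u)\in\mathcal N_\Theta(u)$ and $\hat u\in\Theta$. Hence

$$E\le G(u)^T(u-\hat u)\le3R^{m+1}\sqrt E\,\|G(u)\|,$$

which is the claim. □

We can now prove the main theorem.

**Theorem 3.7.** Under Assumptions 1–2, there is $\omega>0$, depending only on $M_1,\dots,M_N$ and $\mathcal G$, with the following property. For all $q_1,\dots,q_N$ and every trajectory of (2), there is a constant $C$ such that the following statements hold.

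1. If LCP$(q,M)$ is feasible, then some $z^*\in\mathrm{SOL}(q,M)$ satisfies
$$\|z_i(t)-z^*\|\le C\mathrm e^{-\omega t}\qquad\text{for all } i \text{ and } t\ge0 .$$
The whole state converges at this rate to an equilibrium of (2).
2. If LCP$(q,M)$ is infeasible, then some certificate $p^*$ satisfies
$$\|r_i(t)+p^*\|\le C\mathrm e^{-\omega t}\qquad\text{for all } i \text{ and } t\ge0 .$$

*Proof.* By (6), $\Phi(u(t))$ decreases to some $c\ge0$. Put $E(t)=\Phi(u(t))-c$. If $E$ vanishes at a finite time, then $u$ is constant and stationary from then on, and (11) below is trivial. Assume therefore that $E(t)>0$ for all $t$.

By (6) and Lemma 3.5, for almost all large $t$,

$$-\frac{d}{dt}E^{1-\theta}=(1-\theta)E^{-\theta}\|G(u)\|^2\ge(1-\theta)c_0\|\dot u\| .$$

So the curve $u$ has finite length and converges to some $u^*\in\Theta$. Since $\|G(u(t))\|^2$ is integrable, it tends to zero along a sequence of times going to infinity. Thus $u^*$ is stationary, and $\Psi(u^*)=0$ by Theorem 3.4.

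Lemma 3.6 now gives, for almost all large $t$,

$$\dot E\le-2\omega E,\qquad -\frac{d}{dt}\sqrt E=\frac{\|G(u)\|^2}{2\sqrt E}\ge\sqrt{\omega/2}\,\|\dot u\| .$$

Integration shows that $\|u(t)-u^*\|\le\sqrt{2E(t)/\omega}=O(\mathrm e^{-\omega t})$ for large $t$. After enlarging the constant,

$$\|u(t)-u^*\|\le C'\mathrm e^{-\omega t}\qquad\text{for all } t\ge0. \tag{11}$$

The vectors $z_i,r_i,s_i$ are affine functions of $u$, so both estimates follow from (11) and Theorem 3.4. In the feasible case, $\dot\lambda_i=-r_i$ and $\dot\mu_i=-s_i$ are $O(\mathrm e^{-\omega t})$. Hence $\lambda_i$ and $\mu_i$ converge at the same rate, and the limit is an equilibrium of (2). □

We say that a trajectory *succeeds* if all $z_i(t)$ converge to one solution, or all $-r_i(t)$ converge to one certificate. In this sense, Assumption 1 cannot be weakened for algorithm (2).

**Theorem 3.8.** Let Assumption 2 hold and fix $M_1,\dots,M_N$. All trajectories of (2) succeed for all $q_1,\dots,q_N$ if and only if $M\in P_0\cap Q_0$.

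*Proof.* Sufficiency: This is Theorem 3.7.

Necessity: If $M\notin Q_0$, then some $q$ is feasible but has no solution. For this $q$ there is no certificate either, so no trajectory succeeds.

Let $M\notin P_0$. Take a positive diagonal matrix $D$ whose entries are small on the index set of a negative principal minor and sufficiently large elsewhere. Then $\det(M+D)<0$. This determinant is positive when $D$ is a large multiple of $I$, so it vanishes for some positive diagonal $D$. Choose $\rho\ne0$ with $M^T\rho=-D\rho$. After a change of sign, $\alpha=\{k\mid\rho_k>0\}$ is nonempty. Put $\sigma=M^T\rho/N$.

For $k\in\alpha$, choose $\bar x_k,\bar y_k>0$ with

$$\psi_1(\bar x_k,\bar y_k)=-\sigma_k,\qquad \psi_2(\bar x_k,\bar y_k)=\rho_k.$$

This is possible because $\psi_2/\psi_1=(a/b)^2$ and $\nabla\psi$ is homogeneous of degree one. For $k\notin\alpha$, put $\bar x_k=\bar y_k=0$, and note that $\rho_k\le0\le\sigma_k$. Set $x_i=\bar x$ and $y_i=\bar y$ for all $i$.

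The vectors $\sigma-M_i^T\rho$ sum to zero. So there are $z_1,\dots,z_N$ with

$$\sum_ja_{ij}(z_i-z_j)=\sigma-M_i^T\rho,\qquad \frac1N\sum_iz_i=\bar x-\sigma.$$

Take any $q_i$ with sum $q=N(\rho+\bar y)-\sum_iM_iz_i$. Then the vectors $\rho+\bar y-M_iz_i-q_i$ sum to zero, and so do the vectors $\sigma-\bar x+z_i$. Hence we can choose $\lambda_i(0),\mu_i(0)$ such that $r_i=\rho$ and $s_i=\sigma$ for all $i$.

Substitution shows that (2) is solved by keeping $x_i,y_i,z_i$ constant, with $\lambda_i(t)=\lambda_i(0)-t\rho$ and $\mu_i(t)=\mu_i(0)-t\sigma$. The vector $-\rho$ has a negative entry, so it is not a certificate. If all $z_i$ equal one vector $z$, then $z=\bar x-\sigma$ and $q+Mz=N(\rho+\bar y)$ are both positive on $\alpha$, so $z$ is not a solution. Thus this trajectory does not succeed. □

**Remark 3.9.** A positive definite matrix is in $P$, so its LCP is always feasible. Theorem 3.7 therefore covers every problem treated in [13], with an exponential rate and without the gain condition. The proof in [13] uses the gain to make the network operator monotone. Here no monotonicity is needed, because at a stationary point all agents share the residuals $\rho$ and $\sigma$, and Lemma 3.2 can be applied to $M$ itself.

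### 3.3. Alternative algorithm

For digital implementation, (2) can be replaced by an iteration with one exchange of messages per step. Write $[\cdot]_+$ for the componentwise positive part, and let

$$\begin{cases}
x_i^+=\big[x_i-h\big(s_i+\psi_1(x_i,y_i)\big)\big]_+,\\[2pt]
y_i^+=\big[y_i+h\big(r_i-\psi_2(x_i,y_i)-\sum_ja_{ij}(y_i-y_j)\big)\big]_+,\\[2pt]
z_i^+=z_i+h\big(s_i-M_i^Tr_i-\sum_ja_{ij}(z_i-z_j)\big),\\[2pt]
\lambda_i^+=\lambda_i-hr_i,\qquad\mu_i^+=\mu_i-hs_i.
\end{cases} \tag{12}$$

**Theorem 3.10.** Under Assumptions 1–2, let $0<h\le1/\ell$, where

$$\ell=3\max_i\|M_i\|^2+6d_{\max}+4 .$$

Then both statements of Theorem 3.7 hold for (12) at the steps $t=0,1,2,\dots$, with $\mathrm e^{-\omega t}$ replaced by $(1+\omega h/4)^{-t/2}$.

*Proof.* We follow the descent argument of [3], with Lemma 3.5 in place of a boundedness assumption. In the variable $u$, the iterate $u^{t+1}$ is the projection of $u^t-h\nabla\Phi(u^t)$ onto $\Theta$. Estimating the four blocks of $Au$ with $\|\boldsymbol S\|^2\le2d_{\max}$ gives $\|A\|^2\le\ell-1$. So $\nabla\Phi$ is $\ell$-Lipschitz.

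Put $\Delta_t=\|u^{t+1}-u^t\|$. The projection satisfies $(u^t-u^{t+1})/h-\nabla\Phi(u^t)\in\mathcal N_\Theta(u^{t+1})$. With the Lipschitz bound, this yields

$$\Phi(u^t)-\Phi(u^{t+1})\ge\frac{\Delta_t^2}{2h},\qquad \|G(u^{t+1})\|\le\frac{2\Delta_t}{h}. \tag{13}$$

If some $\Delta_t=0$, then $u^t$ is stationary and the sequence is constant from then on, so Theorem 3.4 applies directly. Otherwise $E_t=\Phi(u^t)-\lim_j\Phi(u^j)$ is positive. For large $t$, concavity, Lemma 3.5 and (13) give

$$E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge\frac{(1-\theta)\Delta_t^2}{2hE_t^{\theta}}\ge\frac{(1-\theta)c_0}{4}\,\frac{\Delta_t^2}{\Delta_{t-1}}\ge\frac{(1-\theta)c_0}{4}\,(2\Delta_t-\Delta_{t-1}).$$

Summation shows that $\sum_t\Delta_t<\infty$. Hence $u^t$ converges to a point $u^*$, which is stationary by (13).

By Theorem 3.4, Lemma 3.6 applies at $u^*$. With (13), it gives $2\omega E_{t+1}\le8(E_t-E_{t+1})/h$ for large $t$, that is, $E_{t+1}\le E_t/(1+\omega h/4)$. Since $\Delta_t\le\sqrt{2hE_t}$, we obtain

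$$\|u^t-u^*\|=O\big((1+\omega h/4)^{-t/2}\big).$$

The conclusion follows as in Theorem 3.7. □

We add some comments on the cost and scope of the results.

- Each agent stores five vectors of length $n$ and transmits four, against two and two in [13]. It also multiplies by $M_i^T$.
- The step size in (12) needs upper bounds on $\|M_i\|$ and on the degrees. It needs no lower bound on an eigenvalue of $M$ or $L$.
- In the infeasible case, the $\lambda_i$ and possibly the $\mu_i$ drift linearly. Only their differences enter the residuals, and these converge.
- The exponent $\omega$ may be very small, and we do not estimate $C$. The theorems therefore give no polynomial complexity bound.

## 4. EXAMPLES

The following examples can be checked by hand. All three are covered by Theorem 3.7 and lie outside the assumptions of [13].

**Example 4.1.** Let

$$M=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix},\qquad q=-4\cdot\mathbf 1,\qquad M_i=M/N,\quad q_i=q/N .$$

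The principal minors equal $1$ or $28$, so $M\in P$, and the only solution is $z^*=\mathbf 1$. When all agents start from the same state near $z^*$, the flow of [13] reduces to $\dot x=-M(x-z^*)/N$. Since $M$ has the eigenvalues $(-1\pm3\sqrt3\,\mathrm i)/2$, the solution is unstable for that flow, whatever the gain. Along (2), every $z_i(t)$ converges exponentially to $z^*$.

**Example 4.2.** Let $n=1$, $N=2$, $M_1=1$ and $M_2=-1$, so that $M=0$ is positive semidefinite. For every gain $\gamma$,

$$\det(\operatorname{diag}\{M_1,M_2\}+\gamma L)=-1.$$

Thus no gain makes the network operator of [13] monotone, although the LCP itself is monotone. Algorithm (2) finds a solution if $q\ge0$ and a certificate if $q<0$.

**Example 4.3.** Let

$$M=\begin{bmatrix}0&-1\\0&0\end{bmatrix},$$

with any decomposition. The problem is feasible exactly when $q\ge0$, and then $z=0$ solves it. So $M\in P_0\cap Q_0$. The vector $v=\mathbf 1$ shows that $M$ is not row sufficient. For $q=e_1$ there is no strictly feasible point, and

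$$\mathrm{SOL}(q,M)=\big(\{0\}\times[0,1]\big)\cup\big([0,\infty)\times\{1\}\big)$$

is unbounded and nonconvex. The agents still converge exponentially to a single point of this set.

## 5. CONCLUSIONS

We have given a distributed flow without tuning parameters for LCPs with additively decomposed data over fixed, connected and undirected graphs. For $M\in P_0\cap Q_0$, it converges exponentially to a solution or to a certificate of infeasibility, and an explicit discretization converges linearly. For every other matrix, the flow fails on some instance from some initial state. Directed and time-varying graphs are not covered, since the proofs use the gradient structure (3).
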